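\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\norm#1{\|#1\|}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Step Sizes and Momentum Cannot Accelerate Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On smooth strongly convex functions with condition number $\kappa$, Newton's method with an exact line search (``greedy Newton'') reaches relative accuracy $\epsilon$ in $O(\kappa^2\log(1/\epsilon))$ iterations. This guarantee is worse than that of gradient descent by a factor of $\kappa$, and Shea and Schmidt asked whether step sizes above 1 can improve it. We show that neither step sizes nor momentum can improve it by more than a constant factor. We construct a single function on $\R^n$ on which every sequence that stays in the span of its previous Newton directions needs $\Omega(\min\{n,\kappa^2\log(1/\epsilon)\})$ iterations, even if its coefficients are chosen with full knowledge of the function. The bound is tight in all three parameters. It also holds for Chebyshev--Halley methods, and when any number of Newton directions are computed in parallel.
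\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ have a positive-definite Hessian. Its Newton direction and Newton map are
\[
d(x)=-\nabla^2f(x)^{-1}\nabla f(x),\qquad N(x)=x+d(x).
\]
Iterating $N$ is fast near the minimizer $x_*$ but can fail elsewhere, so one normally uses $x_{k+1}=x_k+\alpha_kd(x_k)$ with a step size $\alpha_k$. Shea and Schmidt~\cite{SS} studied the greedy Newton (GN) method, in which $\alpha_k$ minimizes $f$ along the line. If the eigenvalues of the Hessian lie in $[\mu,L]$ and $\kappa=L/\mu$, they showed that
\begin{equation}\label{eq:GN}
f(x_{k+1})-f(x_*)\le\left(1-\frac1{\kappa^2}\right)[f(x_k)-f(x_*)].
\end{equation}
Their proof compares GN with the very short step $\alpha_k=1/\kappa$. In their experiments, however, the advantage of GN comes from long steps. The first of their open problems asks whether step sizes above 1 give a better global rate.

There is good reason to hope so. For gradient descent, occasional long steps reduce the dependence on the condition number from $\kappa$ to about $\kappa^{0.79}$~\cite{AP}, and momentum reduces it to $\sqrt\kappa$~\cite{Nes}. By analogy, one expects long steps to take Newton's method below $\kappa^2$ and momentum to take it to $\kappa$.

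We show that neither happens. Call $x_0,x_1,\dots$ a \emph{Newton-span sequence} if
\begin{equation}\label{eq:span}
x_{k+1}\in x_0+\spn\{d(x_0),\dots,d(x_k)\}\quad\text{for all }k.
\end{equation}
This covers step sizes of any length and sign, heavy-ball momentum, the extrapolated points of Nesterov momentum, Anderson acceleration of the Newton map~\cite{PS}, and exact minimization over all previous directions. We place no restriction on how the coefficients are found. Two familiar arguments fall short of a $\kappa^2$ lower bound for this class:
\begin{itemize}
\item {\bf Oracle lower bounds stop at $\sqrt\kappa$}~\cite{AS,ASS}, because accelerated gradient descent attains that rate. They limit what a method can learn about $f$. Here the method may know $f$ completely, and the obstacle must lie in the directions themselves.
\item {\bf A bad example for one step size rule is not enough.} Exact line search can be made to zigzag in a plane, but a search over two directions solves a planar problem at once. Placing a misleading Hessian at each iterate also fails when the steps are random or tuned to $f$. Along any segment, the Hessian must average to the true change in the gradient, so it cannot be prescribed freely at every point a method might visit.
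\end{itemize}

Our results are as follows:
\begin{enumerate}
\item On one fixed function, all Newton-span sequences converge no faster than $(1-O(1/\kappa^2))^k$ for about $n/2$ iterations. The complexity of the class is $\Theta(\min\{n,\kappa^2\log(1/\epsilon)\})$ (Section~\ref{sec:main}).
\item Parallel evaluations and higher-order corrections do not help on this function. In high dimension, neither does evaluating $N$ at randomly perturbed points (Section~\ref{sec:ext}).
\item For methods that set their step size and momentum by exact minimization, the $\kappa^2$ bound persists when the Lipschitz constant of the Hessian is only polynomially large (Section~\ref{sec:M}).
\end{enumerate}
Section~\ref{sec:hybrid} compares these bounds with methods that use other directions.

The closest earlier result that we know is due to Knyazev and Lashuk~\cite{KL}. They showed that conjugate gradients with a varying preconditioner can be as slow as steepest descent. Their preconditioners are chosen in response to the method and need not be Hessians of one function. Placing them in a common interval $[\mu I,LI]$ with the system matrix in the direct way gives a bound of order $\kappa$. De Klerk, Glineur and Taylor~\cite{KGT1,KGT2} found sharp one-step rates for exact line search and applied them to Newton's method. Slow examples for particular Newton methods appear in~\cite{CGT,KSJ}. Faster rates for damped Newton methods are known under smoothness assumptions in the local norm~\cite{H1,H2}. Accelerated second-order methods such as~\cite{CHJJS,Doi} regularize the Hessian, and so do not satisfy~\eqref{eq:span}.

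\section{Convergence of Newton-Span Methods}

Throughout, $f$ is twice continuously differentiable and
\begin{equation}\label{eq:class}
\mu I\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x,
\end{equation}
with $\mu>0$ and $\kappa=L/\mu$. These are the assumptions behind~\eqref{eq:GN}. We fix the constant $c=1300$, which we have not tried to optimize. Proofs are in Appendices~\ref{app:main} and~\ref{app:M}.

\subsection{Global Lower Bound}\label{sec:main}

Our main result gives a chain of subspaces through which the Newton map can advance only one step at a time.

\begin{theorem}\label{thm:main}
Let $\kappa\ge c$, $n\ge3$ and $T=\lfloor(n-1)/2\rfloor$. There are a $C^\infty$ function $f:\R^n\to\R$ that satisfies~\eqref{eq:class} and has a Lipschitz-continuous Hessian, subspaces $\{0\}=W_0\subset W_1\subset\dots\subset W_T$, and a number $\eta>0$ such that:
\begin{enumerate}
\item[(a)] if $k<T$ and $\operatorname{dist}(x,W_k)<\eta$, then $N(x)\in W_{k+1}$;
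\item[(b)] if $k\le T$ and $x\in W_k$, then
\[
f(x)-f(x_*)\ge\left(1-\frac{c^2}{\kappa^2}\right)^k[f(0)-f(x_*)].
\]
\end{enumerate}
In particular, every Newton-span sequence with $x_0=0$ has $x_k\in W_k$, and so obeys the bound in (b), for all $k\le T$.
\end{theorem}

The function is chosen before the method. The theorem therefore applies to randomized and non-monotone rules, and to the best coefficients in hindsight. It determines the complexity of the whole class.

\begin{corollary}\label{cor:complexity}
Let $\kappa\ge2c$, $n\ge3$ and $0<\epsilon\le1/2$. Let $k_*$ be the least $k$ such that, for every $f$ on $\R^n$ satisfying~\eqref{eq:class} and every $x_0$, some Newton-span sequence has $f(x_k)-f(x_*)\le\epsilon[f(x_0)-f(x_*)]$. Then
\[
\min\left\{\frac n2,\ \frac{\kappa^2}{2c^2}\log\frac1\epsilon\right\}\le k_*\le\min\left\{n,\ \left\lceil\kappa^2\log\frac1\epsilon\right\rceil\right\}.
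\]
\end{corollary}

Thus GN has the best dimension-free rate of any Newton-span method, up to a constant factor. The fixed step $1/\kappa$ also achieves~\eqref{eq:GN}, so under~\eqref{eq:class} the question of Shea and Schmidt has a negative answer beyond constant factors. A function satisfying~\eqref{eq:class} has a $\kappa$-stable Hessian in the sense of~\cite{KSJ}. Hence the quadratic dependence on the stability constant proved there for damped Newton is also optimal among Newton-span methods.

\subsection{Parallel, Higher-Order and Perturbed Newton Methods}\label{sec:ext}

Part (a) holds at every point of $W_k$. A method may therefore compute the Newton direction at \emph{all} points of its current subspace in each round, and the bound is unchanged. Because (a) holds on an open set, we obtain two further extensions.

\begin{proposition}\label{prop:ext}
Let $f$ be the function of Theorem~\ref{thm:main}, and let $x\in W_k$ with $k<T$.
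\begin{enumerate}
\item[(a)] The derivatives of $N$ at $x$, of every order, take their values in $W_{k+1}$.
\item[(b)] Let $\tilde N$ be the Newton map of $f(x)+\frac\mu2\norm y^2$ on $\R^{n+n'}$. If $u$ is a rotation-invariant random vector with $\norm u\le R$, then $\tilde N((x,0)+u)\in W_{k+1}\times\{0\}$ with probability at least $1-nR^2/((n+n')\eta^2)$.
\end{enumerate}
\end{proposition}

For example, the Chebyshev--Halley family~\cite{GH} uses third derivatives through the directions
\[
d(x)+\tfrac12J(I-\beta J)^{-1}d(x),\qquad J=N'(x).
\]
By (a) these directions lie in $W_{k+1}$, so the lower bound applies to them with any step sizes and momentum.

\subsection{Greedy Momentum with a Lipschitz Hessian}\label{sec:M}

The Lipschitz constant $M$ of the Hessian in Theorem~\ref{thm:main} is finite but extremely large. Some growth with the number of iterations is unavoidable, since GN converges quadratically near $x_*$~\cite{SS}. For the natural momentum versions of GN, a much smaller constant suffices.

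A \emph{greedy subspace method} takes $x_{k+1}$ to be the minimizer of $f$ on $x_k+S_k$, where $S_k$ is a subspace with
\[
d(x_k)\in S_k\subseteq\spn\{d(x_0),\dots,d(x_k)\}.
\]
The subspace may be any deterministic function of the iterates so far and of the values, gradients and Hessians there. Examples are GN, a plane search over $d(x_k)$ and $x_k-x_{k-1}$, and a search over all previous directions.

\begin{proposition}\label{prop:M}
Let $\kappa>c$, $T\ge1$ and $\epsilon=(1-c^2/\kappa^2)^T$. For every greedy subspace method started at $0$, there is a $C^\infty$ function on $\R^{T+1}$ that satisfies~\eqref{eq:class}, has an $M$-Lipschitz Hessian, and obeys
\[
f(x_T)-f(x_*)\ge\epsilon[f(0)-f(x_*)],\qquad \frac{M^2[f(0)-f(x_*)]}{\mu^3}\le\frac{\kappa^{c'}}\epsilon,
\]
where $c'$ is an absolute constant.
\end{proposition}

In particular, at fixed accuracy no such method has complexity $\kappa^{2-a}$, with $a>0$, times a polylogarithm of this scale-free measure of $M$.

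\subsection{Comparison with Hybrid Methods}\label{sec:hybrid}

The hybrid method of~\cite{SS} takes the better of a Newton step and a greedy gradient step, and has rate $1-1/\kappa$. Theorem~\ref{thm:main} shows that its worst-case advantage over GN is real, and that it holds over every Newton-span method. An explanation of why GN did better in the experiments of~\cite{SS} must use more than~\eqref{eq:class}.

The $\kappa^2$ barrier is not a consequence of affine invariance. In the norm defined by $\nabla^2f(x_0)$, the condition number of $f$ is at most $\kappa^2$. Nesterov's method in that norm~\cite[Section~2.2]{Nes} uses the directions $\nabla^2f(x_0)^{-1}\nabla f(x)$ and needs $O(\kappa\log(1/\epsilon))$ iterations. So momentum works if the Hessian is never updated, and fails if each gradient is paired with the Hessian at the same point.

\section{Open Problems}

Our bounds concern the worst case over~\eqref{eq:class}, and leave room for long steps to help on structured problems such as logistic regression. Some remaining questions are:
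\begin{enumerate}
\item Section~\ref{sec:main}: what is the best constant $c$?
\item Section~\ref{sec:main}: without momentum, how small can the dimension be?
\item Section~\ref{sec:M}: does Theorem~\ref{thm:main} itself hold with a polynomial bound on $M$?
\end{enumerate}

\appendix

\section{Analysis of Newton-Span Methods}\label{app:main}

We construct the convex conjugate of $f$ by gluing quadratics together in thin nested tubes. The proof uses four existing ideas. Chains of subspaces are the standard route to lower bounds~\cite{Nes,CDHS}. The Legendre transform straightens Newton trajectories~\cite{BL}. Smooth norms that ignore small coordinates come from Kuiper's norm on $c_0$ (see~\cite{BF}). Logarithmic cutoffs are a standard tool in analysis.

Subscripts on $v$, $w$, $z$ and $p$ denote coordinates, and $[x]_l$ is coordinate $l$ of $x$. Let $V_s$ be the span of the first $s$ coordinate vectors.

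\subsection{The Newton Map in Dual Coordinates}

Let $\varphi$ be smooth, with Hessian bounded between two positive-definite matrices. Then $\nabla\varphi$ is a diffeomorphism of $\R^n$. At $x=\nabla\varphi(v)$, the conjugate $\varphi^*$ has gradient $v$ and Hessian $\nabla^2\varphi(v)^{-1}$. Its Newton map is therefore
\[
N(x)=\nabla\varphi(v)-\nabla^2\varphi(v)v=\nabla\Psi(v),\qquad \Psi(v)=2\varphi(v)-v^T\nabla\varphi(v).
\]
A term that is homogeneous of degree two contributes nothing to $\Psi$. This proves the following.

\begin{lemma}\label{lem:dual}
Suppose that $\varphi=h+\psi$ on an open set, where $v^T\nabla h(v)=2h(v)$ and $\psi$ depends only on $v_1,\dots,v_s$. Then $N(\nabla\varphi(v))\in V_s$ on that set.
\end{lemma}

\subsection{A Family of Quadratics}

Fix integers $K\ge2$ and $n\ge2$, and let $\delta=K^{-2}$. Define weights
\[
p_l=\delta(1-\delta)^{l-1}\quad(l<n),\qquad p_n=(1-\delta)^{n-1}.
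\]
Then $\sum_{l\ge i}p_l=(1-\delta)^{i-1}$, which equals $K^2p_i$ when $i<n$. Since $(1-\delta)^K\ge1/2$, two weights whose indices are below $n$ and differ by at most $K$ are within a factor of 2.

For $1\le i\le j<n$ define
\begin{align*}
q(v)&=\tfrac12\sum_lp_l(v_l-1)^2,\\
h_i(v)&=\tfrac12\min_{m\in\R}\Big[Kp_i(v_i-m)^2+\sum_{l>i}p_l(v_l-m)^2\Big],\\
\ell_{ij}(v)&=\tfrac12Kp_j(v_i-v_j)^2,\\
g_j(v)&=\tfrac12Kp_j(v_j-1)^2+\tfrac12\sum_{l<j}p_l(v_l-1)^2,\\
F_{ij}&=h_i+\ell_{ij}+g_j.
\end{align*}
Let $m_i(v)$ be the minimizer in the definition of $h_i$. It is a weighted mean of $v_i,\dots,v_n$.

It helps to think of each square as a spring. In $q$, every coordinate is tied to the value 1. In $F_{ij}$, the coordinates after $j$ appear only in the homogeneous term $h_i$, so they are hidden from the Newton map. They are held in place by three stiff springs in series: from their mean to $v_i$, from $v_i$ to $v_j$, and from $v_j$ to 1. The middle spring will let us change $i$ and $j$ with different cutoffs.

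The key estimate is that all these Hessians lie within a factor $O(K)$ of one matrix, although each coordinate before the last carries only a $K^{-2}$ fraction of the remaining weight. Split $\{1,\dots,n\}$ into consecutive blocks of $K$ indices, the last possibly shorter. Put $\norm z_p^2=\sum_lp_lz_l^2$, and let $S(z)$ be the squared $\norm\cdot_p$-distance from $z$ to the vectors that are constant on each block. Define
\[
G(z)=\frac1K\norm z_p^2+S(z).
\]
We also write $G$ for the matrix of this positive-definite form.

\begin{lemma}\label{lem:cond}
The matrices $\nabla^2q$ and $\nabla^2F_{ij}$ all lie between $G/26$ and $20KG$.
\end{lemma}

\begin{proof}
For $q$, use $\frac23G(z)\le\norm z_p^2\le KG(z)$. For $F_{ij}$, let $m=m_i(z)$ and $Q=z^T\nabla^2F_{ij}z$, so that
\[
Q=Kp_i(z_i-m)^2+\sum_{l>i}p_l(z_l-m)^2+Kp_j(z_i-z_j)^2+Kp_jz_j^2+\sum_{l<j}p_lz_l^2.
\]

\emph{Upper bound.} The block containing an index $l<n$ has total weight at least $Kp_l/2$. Indeed, either it consists of $K$ indices below $n$, or it contains all of $l,\dots,n$. Splitting $z_l$ into the weighted mean of its block and the deviation from that mean gives
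\[
Kp_lz_l^2\le\left(\sqrt2\,\norm z_p+\sqrt{KS(z)}\right)^2\le3KG(z).
\]
Replacing $m$ by $0$ can only increase $Q$. Since $p_j\le p_i$, we get
\[
Q\le3Kp_iz_i^2+3Kp_jz_j^2+2\norm z_p^2\le20KG(z).
\]

\emph{Lower bound.} We first show that $Kp_im^2\le5Q$. If $j-i\le K$, apply the Cauchy--Schwarz inequality to $m=(m-z_i)+(z_i-z_j)+z_j$:
\[
m^2\le\left(\frac1{Kp_i}+\frac2{Kp_j}\right)Q\le\frac{5Q}{Kp_i}.
\]
If $j-i>K$, then
\[
Q\ge\sum_{l=i+1}^{i+K}p_l[(z_l-m)^2+z_l^2]\ge Kp_im^2/4.
\]

Now write $z=m\mathbf1_{\ge i}+z'$, where $\mathbf1_{\ge i}$ is the indicator vector of $\{i,\dots,n\}$. We have $\norm{z'}_p^2\le Q$, so $G(z')\le\frac32Q$. The vector $\mathbf1_{\ge i}$ becomes constant on blocks after changing fewer than $K$ entries just before $i$. Thus $S(\mathbf1_{\ge i})\le2Kp_i$ and $G(\mathbf1_{\ge i})\le3Kp_i$. The triangle inequality gives
\[
G(z)\le\big(\sqrt{15}+\sqrt{3/2}\big)^2Q\le26Q.\qedhere
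\]
\end{proof}

\subsection{Gluing the Quadratics}

Let $\theta>0$ be small and put $\lambda=1/\log(1/\theta)$. For the rest of this appendix, $C$ denotes constants that may depend on $n$ and $K$ but not on $\theta$. All claims are for sufficiently small $\theta$.

\paragraph{A smooth norm.}
Fix a smooth even convex function $\omega\ge0$ that vanishes exactly on $[-1/2,1/2]$ and has $\omega(1)=1$. For a nonzero vector $z$ of any length, define $\nu(z)>0$ by $\sum_l\omega(z_l/\nu(z))=1$, and set $\nu(0)=0$. The function $\nu$ is homogeneous of degree one, and it is smooth away from $0$ by the implicit function theorem. It satisfies $\norm z_\infty\le\nu(z)\le2\norm z_\infty$, and deleting a coordinate does not increase it. The defining equation also shows that
\begin{equation}\label{eq:dead}
\text{near $z\ne0$, $\nu$ does not depend on the coordinates with $|z_l|<\nu(z)/2$.}
\end{equation}

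\paragraph{Cutoffs.}
Fix a smooth $\chi:\R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $a>0$ put $\chi_a(t)=\chi(\lambda\log(t/a))$, with $\chi_a(0)=1$ and $\chi_a(\infty)=0$. Thus $\chi_a(t)=1$ for $t\le a$, and $\chi_a(t)=0$ for $t\ge a/\theta$. We use the interleaved scales
\[
a_i=\theta^{4(n-i)}\quad(0\le i<n),\qquad b_i=\theta^2a_i=\theta^{-2}a_{i-1}\quad(1\le i<n).
\]
Write $w_l=v_l-v_{l+1}$. For $1\le i,j<n$ define
\begin{align*}
\sigma_i&=\nu(w_i,\dots,w_{n-1}),&\xi_i&=\chi_{a_i}(\sigma_i/|v_i|),\\
\rho_j&=\nu(v_j-1,w_j,\dots,w_{n-1}),&\zeta_j&=\chi_{b_j}(\rho_j).
\end{align*}
We call $\sigma_i$ the \emph{radius} of $\xi_i$, and $\rho_j$ the radius of $\zeta_j$. The radii satisfy
\[
\sigma_{i+1}\le\sigma_i\le\rho_i,\qquad\rho_{j+1}\le4\rho_j.
\]

The function $\zeta_j$ is smooth on $\R^n$. On its support $|v_n-1|\le n\rho_j\le n\theta$, so the support lies in the open set $\Omega=\{1/2<v_n<2\}$. We use $\xi_i$ only on $\Omega$. It is smooth there because $\sigma_i$ and $v_i$ cannot both vanish, and it is scale invariant: $v^T\nabla\xi_i=0$. On $\supp\xi_i$ we have $|v_l-v_n|\le n\sigma_i\le n\theta|v_i|$ for $l\ge i$. Hence, on $\supp\xi_i$,
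\begin{equation}\label{eq:suppxi}
v_l\in[1/4,4]\quad(l\ge i),\qquad\sigma_i\le4a_i/\theta.
\end{equation}
These bounds, the separation of the scales and the chain rule give three properties, whenever the indices are in range:
\begin{itemize}
\item[(C1)] Near each point of $\supp\zeta_j$ we have $\zeta_{j+1}=1$ and $\xi_j=1$. Near each point of $\supp\xi_i$ we have $\xi_{i+1}=1$.
\item[(C2)] Where $\zeta_j$ is not locally constant, $\rho_j\ge b_j$. Where $\xi_i$ is not locally constant, $\sigma_i\ge a_i/4$. In both cases the radius is at least $b_1$.
\item[(C3)] For $r\in\{1,2,3\}$, the $r$th derivative of a cutoff with radius $\tau>0$ has norm at most $C\lambda/\tau^r$.
\end{itemize}

\paragraph{The function.}
Put $\xi_0=\zeta_0=0$, $X_i=\xi_i-\xi_{i-1}$ and $Z_j=\zeta_j-\zeta_{j-1}$. By (C1), $X_i$ and $Z_j$ are non-negative. Moreover, wherever $Z_j>0$ we have $\sum_{i\le j}X_i=1$ and $X_i=0$ for $i>j$. Define
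\begin{equation}\label{eq:phi}
\varphi=(1-\zeta_{n-1})q+\sum_{1\le i\le j<n}X_iZ_jF_{ij},
\end{equation}
with the products $X_iZ_j$ extended by zero outside $\Omega$. This function is smooth, and the coefficients in~\eqref{eq:phi} are non-negative and sum to 1.

\begin{lemma}\label{lem:glue}
We have $G/27\preceq\nabla^2\varphi\preceq21KG$ and $|\varphi-q|\le C\theta^2$ everywhere. The third derivative of $\varphi$ is bounded.
\end{lemma}

\begin{proof}
Regroup~\eqref{eq:phi} as
\begin{equation}\label{eq:regroup}
\varphi=q+\sum_jZ_j(g_j-q)+\zeta_{n-1}\sum_iX_ih_i+\sum_{i<j}X_iZ_j\ell_{ij}.
\end{equation}
Expanding $X_i$ and $Z_j$ writes $\varphi-q$ as a finite sum of \emph{elementary terms} $\Theta R(y)$. Here $\Theta$ is a product of cutoffs and $R$ is a quadratic form that does not depend on $\theta$. There are two types:
\begin{enumerate}
\item $\Theta=\zeta_{j'}$ and $y=(v_j-1,w_j,\dots,w_{n-1})$, with $j'\in\{j-1,j\}$. We say that this term has level $j$.
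\item $\Theta=\xi_{i'}\zeta_{j'}$ and $y=(w_i,\dots,w_{n-1})$, with $i'\in\{i-1,i\}$ and $j'\ge i$. This term has level $i$.
\end{enumerate}
For the second type we used that $h_i$ and $\ell_{ij}$ are unchanged when a constant is added to $v_i,\dots,v_n$.

We claim that, on $\supp\Theta$,
\begin{equation}\label{eq:small}
\norm y\le C\tau\quad\text{if a factor of $\Theta$ with radius $\tau$ is not locally constant.}
\end{equation}
For the first type this follows from $\rho_j\le4\rho_{j'}$. For the factor $\xi_{i'}$ of the second type it follows from $\sigma_i\le\sigma_{i'}$. For the factor $\zeta_{j'}$ with $j'=i$, use $\sigma_i\le\rho_i$. If $j'>i$, then~\eqref{eq:suppxi} and (C2) give
\[
\sigma_i\le\sigma_{i'}\le4a_i/\theta\le b_{j'}\le\rho_{j'}.
\]

By~\eqref{eq:small} and (C3), we have $\norm y^r\norm{\nabla^r\Theta}\le C\lambda$ for $r=1,2$. With all derivatives taken in $v$, the product rule gives
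\begin{equation}\label{eq:product}
\norm{\nabla(\Theta R)}\le C\norm y,\qquad\norm{\nabla^2(\Theta R)-\Theta\nabla^2R}\le C\lambda.
\end{equation}
Summing the terms and undoing the regrouping yields
\[
\Big\|\nabla^2\varphi-(1-\zeta_{n-1})\nabla^2q-\sum_{i\le j}X_iZ_j\nabla^2F_{ij}\Big\|\le C\lambda.
\]
Since $\lambda\to0$ as $\theta\to0$, the Hessian bounds follow from Lemma~\ref{lem:cond}.

Finally, the support bounds for the cutoffs show that
\begin{equation}\label{eq:level}
\norm y\le Ca_s/\theta\quad\text{on $\supp\Theta$, for a term of level at most $s$.}
\end{equation}
As $a_s\le\theta^4$, this gives $|\varphi-q|\le C\theta^2$. Together with (C2) and (C3), it also bounds the third derivative of each term for fixed $\theta$.
\end{proof}

\subsection{The Newton Map Gains at Most Two Coordinates}

\begin{lemma}\label{lem:chain}
Let $0\le s\le n-3$, and suppose that $|[x]_l|\le a_0$ for all $l>s$. Then the Newton map of $\varphi^*$ satisfies $N(x)\in V_{s+2}$.
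\end{lemma}

\begin{proof}
Let $v$ be the point with $\nabla\varphi(v)=x$.

\emph{Step 1: the cutoffs with index above $s$ equal 1 near $v$.}
Let $v'=(v_1,\dots,v_s,1,\dots,1)$. At $v'$, every elementary term of level above $s$ has $y=0$, and hence zero gradient. The other terms have gradient at most $Ca_s/\theta$, by~\eqref{eq:product} and~\eqref{eq:level}. Also $\partial_lq(v')=0$ for $l>s$. Thus $|\partial_l\varphi(v')|\le Ca_s/\theta$ for $l>s$. The vector $v-v'$ is supported on these coordinates, so strong convexity gives
\[
\norm{v-v'}^2\le C(x-\nabla\varphi(v'))^T(v-v')\le C\frac{a_s}\theta\norm{v-v'}.
\]
It follows that $\rho_{s+1}(v)\le Ca_s/\theta=C\theta b_{s+1}<b_{s+1}$. By (C1), $\zeta_j=\xi_j=1$ near $v$ for all $j>s$. Near $v$, equation~\eqref{eq:regroup} therefore reads $\varphi=h+\psi$, where
\[
h=\sum_{i\le s+1}X_ih_i,\qquad\psi=\sum_{j\le s+1}Z_jg_j+\sum_{i<j\le s+1}X_iZ_j\ell_{ij}.
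\]
Each $X_i$ is scale invariant and each $h_i$ is a quadratic form, so $v^T\nabla h=2h$. The quadratics in $\psi$ involve only $v_1,\dots,v_{s+1}$. It remains to control the cutoffs with index at most $s$.

\emph{Step 2: the late differences are small.}
Let $\bar w=\max_{l\ge s+1}|w_l|$. For $l\ge s+2$ and $i\le j\le s+1$ we have $\partial_lF_{ij}=p_l(v_l-m_i(v))$. Hence
\begin{equation}\label{eq:tail}
[x]_l=p_l(v_l-m)+e_l\qquad(l\ge s+2),
\end{equation}
where $m=\sum_iX_i(v)m_i(v)$ does not depend on $l$, and $e_l$ is the sum of $R\,\partial_l\Theta$ over the elementary terms.

A cutoff with index at most $s$ depends on $v_l$ only through differences $w_{l'}$ with $l'\ge s+1$. If its derivative in $v_l$ is nonzero, then~\eqref{eq:dead} shows that its radius satisfies $\tau\le2\bar w$. By~\eqref{eq:small} and (C3), its contribution to $e_l$ is at most $C\lambda\tau$. Thus $|e_l|\le C\lambda\bar w$. Dividing~\eqref{eq:tail} by $p_l$ and subtracting consecutive equations eliminates $m$, and gives
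\begin{equation}\label{eq:late}
|w_l|\le C(a_0+\lambda\bar w)\qquad(s+2\le l<n).
\end{equation}

\emph{Step 3: the cutoffs ignore the late differences.}
Consider a cutoff with index at most $s$ that is not locally constant at $v$. Its radius satisfies $\tau\ge\bar w$ by definition, and $\tau\ge b_1=a_0/\theta^2$ by (C2). So~\eqref{eq:late} gives
\[
|w_l|\le C(\theta^2+\lambda)\tau<\tau/2\qquad(s+2\le l<n).
\]
By~\eqref{eq:dead}, near $v$ this cutoff depends only on $v_1,\dots,v_{s+2}$. The same is then true of $\psi$, and Lemma~\ref{lem:dual} applies.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:main} and~\ref{sec:ext}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=\lfloor\kappa/600\rfloor$. Then $K\ge2$ and $K\ge\kappa/900$, so $2\delta\le c^2/\kappa^2$. Define
\[
f(x)=21K\mu\,\varphi^*(G^{1/2}x),\qquad W_k=G^{-1/2}V_{2k}.
\]
By Lemma~\ref{lem:glue}, $f$ is smooth and its Hessian has eigenvalues in $[\mu,567K\mu]\subset[\mu,L]$. Its third derivative is bounded because $\nabla^3\varphi$ and $(\nabla^2\varphi)^{-1}$ are bounded.

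The Newton map commutes with linear changes of variables and is unchanged when the function is rescaled. If $k<T$ then $2k\le n-3$. So Lemma~\ref{lem:chain} gives (a), with $\eta=a_0/\norm{G^{1/2}}$.

For (b), the bound $|\varphi-q|\le C\theta^2$ implies $|\varphi^*-q^*|\le C\theta^2$, and
\[
q^*(x)=-\frac12+\sum_l\frac{([x]_l+p_l)^2}{2p_l}.
\]
Thus $q^*(0)-\min q^*=1/2$, and
\begin{equation}\label{eq:gap}
q^*(x)-\min q^*\ge\frac12\sum_{l>s}p_l=\frac12(1-\delta)^s\qquad(x\in V_s,\ s<n).
\end{equation}
For $x\in W_k$ with $1\le k\le T$, it follows that
\[
\frac{f(x)-f(x_*)}{f(0)-f(x_*)}\ge(1-\delta)^{2k}-C\theta^2\ge(1-2\delta)^k\ge\left(1-\frac{c^2}{\kappa^2}\right)^k.
\]
The middle inequality holds for small $\theta$ because $(1-\delta)^2>1-2\delta$. The case $k=0$ is trivial.

Finally, if $x_j\in W_j$ with $j<T$, then $d(x_j)=N(x_j)-x_j\in W_{j+1}$. The claim about Newton-span sequences follows by induction.
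\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
If $k_*<n/2$ then $k_*\le T$. Theorem~\ref{thm:main} then gives $\epsilon\ge(1-c^2/\kappa^2)^{k_*}\ge\exp(-2c^2k_*/\kappa^2)$, which proves the lower bound.

The bound $k_*\le\lceil\kappa^2\log(1/\epsilon)\rceil$ follows from~\eqref{eq:GN}. To see that $k_*\le n$, let each iterate minimize $f$ over the whole affine space in~\eqref{eq:span}. Then $\nabla f(x_k)$ is orthogonal to all earlier directions, while $\nabla f(x_k)^Td(x_k)<0$ unless $x_k=x_*$. So the dimension of the span grows at every iteration until $x_*$ is reached.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
The map $N$ sends a neighbourhood of $x$ into the subspace $W_{k+1}$, and differentiating gives (a). For (b), we have $\tilde N(x,y)=(N(x),0)$. The first $n$ coordinates of $u$ have expected squared norm at most $nR^2/(n+n')$. Now apply Markov's inequality and Theorem~\ref{thm:main}(a).
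\end{proof}

\section{Analysis of Greedy Subspace Methods}\label{app:M}

We prove Proposition~\ref{prop:M}. By rescaling we may assume $\mu=1$. Let $n=T+1$ and $K=\lfloor\kappa/600\rfloor$, and define
\[
\bar f(x)=21K\,q^*(G^{1/2}x),\qquad H_k=21K\,G^{1/2}(\nabla^2F_{k+1,k+1})^{-1}G^{1/2}\quad(0\le k<T).
\]
By Lemma~\ref{lem:cond}, the matrices $A=\nabla^2\bar f$ and $H_k$ have eigenvalues in $[1.05,\,0.91\kappa]$.

\paragraph{A slow run with prescribed Hessians.}
If $x\in V_k$, then $v=\nabla q^*(x)$ has $v_l=1$ for all $l>k$. The matrix $\nabla^2h_{k+1}$ annihilates such a vector, so $\nabla^2F_{k+1,k+1}v\in V_{k+1}$. After the change of variables, $H_k^{-1}\nabla\bar f$ therefore maps $G^{-1/2}V_k$ into $G^{-1/2}V_{k+1}$.

Run the method on $\bar f$, but report $H_k$ as the Hessian at $x_k$. Then $x_k\in G^{-1/2}V_k$. By~\eqref{eq:gap}, the gaps $\Delta_k=\bar f(x_k)-\min\bar f$ satisfy
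\[
\Delta_k\ge(1-\delta)^k\Delta_0\ge\epsilon\Delta_0\qquad(k\le T).
\]

The step $-\kappa^{-1}H_k^{-1}\nabla\bar f(x_k)$ is available to the method. By smoothness and strong convexity, it decreases $\bar f$ by at least $\norm{\nabla\bar f(x_k)}^2/(2\kappa^2)\ge\Delta_k/\kappa^2$. So if $z$ is a later iterate or the minimizer of $\bar f$, then
\[
\Delta_k/\kappa^2\le\bar f(x_k)-\bar f(z)\le\sqrt{2\kappa\Delta_k}\,\norm{x_k-z}.
\]
Hence $x_0,\dots,x_T$ and the minimizer are pairwise at distance at least $r=\sqrt{\epsilon\Delta_0/(2\kappa^5)}$.

\paragraph{Realizing the Hessians.}
Fix $k<T$. Choose matrices $A=A_0,A_1,\dots,A_m=H_k$ on the segment from $A$ to $H_k$, with $A_t/2\preceq A_{t+1}\preceq2A_t$ and $m=O(\log\kappa)$. To do so, start the coefficient of $H_k$ at $1/\kappa$, multiply it by at most 2 at each step until it reaches $1/2$, and continue symmetrically. Write $\norm z_t^2=z^TA_tz$. For a small absolute constant $\gamma>0$, put $r_t=\frac r3(2e^{1/\gamma})^{-t-1}$ and
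\[
B_k(z)=\sum_{t<m}\chi\big(\gamma\log(\norm z_t/r_t)\big)\,\tfrac12z^T(A_{t+1}-A_t)z.
\]
This function is smooth, vanishes for $\norm z\ge r/3$, and equals $\frac12z^T(H_k-A)z$ near $0$.

On the support of cutoff $t+1$ we have $\norm z_t\le r_t/\sqrt2$. So at any point at most one cutoff, say number $t$, is not locally constant. Differentiating in the norm $\norm\cdot_t$ shows that $A+\nabla^2B_k$ is then a convex combination of $A_t$ and $A_{t+1}$, plus an error between $-O(\gamma)A_t$ and $O(\gamma)A_t$. The implied constants are absolute. For small $\gamma$, the eigenvalues of $A+\nabla^2B_k$ therefore lie in $[1,\kappa]$ everywhere. The same computation gives
\[
\norm{\nabla^3B_k}=O(\kappa^{3/2}/r_m)\le\kappa^{O(1)}/r.
\]

Let $f(x)=\bar f(x)+\sum_{k<T}B_k(x-x_k)$. The added terms have disjoint supports, so $f$ satisfies~\eqref{eq:class} and $M\le\kappa^{O(1)}/r$. The values and gradients of $f$ and $\bar f$ agree at $x_0,\dots,x_T$ and at the minimizer of $\bar f$. Also $\nabla^2f(x_k)=H_k$ for $k<T$. A minimizer over an affine subspace is characterized by its gradient, so by induction the method produces the same iterates on $f$, with the same gaps. Thus $f(x_T)-f(x_*)\ge\epsilon\Delta_0$ and $M^2\Delta_0\le\kappa^{O(1)}/\epsilon$. \qed

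\end{document}
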